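# Exact Burn-in Regret of Low-rank Continuum Armed Contextual Bandits: with Applications to Optimal Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bilinear contextual bandit of Cai, Chen, Wainwright and Zhao, a low-rank matrix links high-dimensional arms to high-dimensional covariates. We determine the optimal regret, with its constant, during the burn-in period in which the number of observations is proportional to the covariate dimension $d_x$. For every compact action set and every matrix of bounded rank, the answer is the value of a deterministic control problem on the latent factors. A learner who is given the arm side of the matrix cannot beat this value. A learner who is given neither side attains it when the arm dimension is at most $d_x^{\alpha}$ with $\alpha<1/3$. On the unit ball any $\alpha<1/2$ suffices, and this exponent is sharp. We show that optimal exploration adds a nonnegative deterministic bonus to the predicted reward, and we find the regret and the bonus in closed form for long horizons. For such horizons on the unit ball, greedy play solves the control problem if and only if the nonzero singular values are all equal.

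## 1 Introduction

A retailer who starts to personalize its assortment and prices has many covariates and few observations. Its early decisions must earn revenue while also determining what it will know later. A regret rate with an unspecified constant says little about this period, because regret is still proportional to the horizon and policies differ only in the constant.

Cai et al. (2022; 2023) model such problems through the mean reward $a^\top\Theta x$. Here $a\in\mathbb R^{d_a}$ is an arm shared by a batch of objects, $x\in\mathbb R^{d_x}$ describes one object, and the representation matrix $\Theta$ has low rank. Its left singular vectors are the latent factors of the arms, and its right singular vectors are those of the covariates. Theorem 1 of Cai et al. (2022) gives only the trivial regret bound for roughly the first $(d_a+d_x)^6$ rounds. This suggests a question: *while the representation matrix is still being learned, which of its two sides does the learner pay for, and exactly how much?*

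We answer this question for horizons proportional to $d_x$. In a polynomial range of $d_a$, the arm side is free. The cost of the covariate side is the value of an explicit control problem.

**Contributions.**

1. We find the exact optimal regret for every compact action set and every instance of bounded rank, up to rotation of the covariates. One algorithm attains it on all instances (Theorem 1).
2. We show that on the unit ball the arm side stops being free at $d_a=d_x^{1/2+o(1)}$ (Theorem 1).
3. We describe every optimal solution of the control problem. It maximizes predicted reward plus a nonnegative bonus, and it obeys a conservation law (Theorem 2).
4. We compute the long-horizon regret and bonus for every action set (Theorem 3). Three case studies show when greedy play is optimal and how it fails.

**Literature review.** Results for low-rank bandits determine regret up to constant or logarithmic factors at best (Jun et al., 2019; Lu et al., 2021; Jang et al., 2024; Jedra et al., 2024). Exact limits in fixed dimension are diffusions (Kuang & Wager, 2024). Deshpande & Montanari (2012) study horizons comparable to the dimension and obtain bounds that match up to constants.

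The closest work is Singhvi et al. (2026); see also Manikantan & Bhattacharjee (2026). They find the exact Bayes regret at proportional horizons when fresh Gaussian arms share one parameter vector with a known isotropic prior. In their model all policies learn at the same first-order speed. Hence greedy play is optimal, and Thompson sampling loses a factor tending to two. In our model the policy determines what is learned, so the limit retains an exploration–exploitation tradeoff. The action set is arbitrary, and the covariance between arms is unknown. We recover their regret curve, after rescaling, in one symmetric case. We also use their identity relating the posterior mean to the posterior covariance, which goes back to Deshpande & Montanari (2012).

Several ingredients come from statistics. Kong et al. (2020) showed that inner products between arm parameters can be estimated from $o(d_x)$ samples, and used this to estimate the optimal value. We combine their idea with the noisy power method (Hardt & Price, 2014) and use the result as an empirical Bayes prior (Efron & Morris, 1972). For nonadaptive designs, equation (3) below is a known extension of the Marchenko–Pastur equation (Wagner et al., 2012). We prove it under every adaptive policy, using a discrete form of the method of characteristics for resolvents (see von Soosten & Warzel, 2019).

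**Roadmap.** Section 2 defines the model and the control problem. Section 3 gives the algorithm and the theorems, Section 4 the case studies, and Section 5 the limitations. All proofs are in the Appendix.

## 2 Problem formulation

**Notation.** We write $p=d_x$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms. The semidefinite order is $\preceq$. Throughout, $g\sim N(0,I_d)$. For compact $K\subset\mathbb R^d$, let $h_K(z)=\max_{u\in K}u^\top z$ and $w(K)=\mathbb E\,h_K(g)$.

**Problem setup.** Let $\mathcal A$ be a known compact set spanning $\mathbb R^{d_a}$. In round $t$ the learner sees $x_{t,1},\dots,x_{t,L}$, chooses one $a_t\in\mathcal A$, and observes

$$r_{t,j}=a_t^\top\Theta x_{t,j}+\varepsilon_{t,j},\qquad j=1,\dots,L. \tag{1}$$

As in Theorem 1 of Cai et al. (2022), the $x_{t,j}\sim N(0,I_p)$ and $\varepsilon_{t,j}\sim N(0,\sigma^2)$ are independent. We require exploratory actions to lie in $\mathcal A$ as well. With $b_t=\sum_jx_{t,j}$, the regret of a policy $\pi$ is

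$$R_T^\pi(\Theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}a^\top\Theta b_t-a_t^\top\Theta b_t\Big). \tag{2}$$

Let $d\le d_a$ be a known upper bound on the rank. Write $\Theta=BV^\top$, with *arm side* $B\in\mathbb R^{d_a\times d}$ and *covariate side* $V\in\mathbb R^{p\times d}$ satisfying $V^\top V=I_d$. An arm matters only through its loading $u=B^\top a$. We define the *loading set*

$$K=\{B^\top a:a\in\mathcal A\}\subset\mathbb R^d,$$

and scale rewards so that $K$ lies in the unit ball. The oracle earns $\sqrt L\,w(K)$ per round.

We fix $d$, $L$, $\sigma>0$ and $\tau>0$, set $T=\lfloor\tau p/L\rfloor$, and let $p\to\infty$. Thus $\tau$ is the number of observations per covariate. The objects $d_a$, $\mathcal A$ and $\Theta$ may change with $p$.

**Example 1** (Unit ball). If $\mathcal A$ is the unit ball and $\Theta$ has singular values $S=\mathrm{diag}(S_1,\dots,S_d)$, we may take $K=\{Sz:\|z\|\le1\}$.

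**Example 2** (One promotion). If the choice is whether to run a promotion whose effect is linear in $x$ with unit variance, then $K=\{0,1\}$.

**Example 3** (Unrelated products). If there are $d$ arms with orthonormal parameter vectors, then $K=\{e_1,\dots,e_d\}$.

**The control problem.** For $Q\succeq0$ and a compactly supported finite measure $\mu$ on $\mathbb R^d$, put

$$N_Q(u)=\frac{uu^\top}{\sigma^2+u^\top Qu},\qquad N_Q(\mu)=\int N_Q(u)\,\mu(du).$$

Let $Q(\mu)$ solve

$$Q=\big(I+N_Q(\mu)\big)^{-1}. \tag{3}$$

We will show that $Q(\mu)$ is the uncertainty left in the latent factors $V^\top x$ after loadings have been played in the amounts $p\mu$.

A *plan* on $K$ is a measurable family $\gamma=(\gamma_s)_{0\le s\le\tau}$ of laws of pairs $(g,u)\in\mathbb R^d\times K$ with $g\sim N(0,I_d)$. It specifies which loading to play at time $s$ when the standardized estimate of the factors is $g$. Let $\nu_s$ be the law of $u$ under $\gamma_s$, and set

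$$\mu_s=\int_0^s\nu_{s'}\,ds',\qquad Q_s=Q(\mu_s),\qquad C_s=I-Q_s.$$

The reward of a plan and the optimal regret are

$$J(\gamma)=\int_0^\tau\mathbb E_{\gamma_s}\big[u^\top C_s^{1/2}g\big]\,ds,\qquad \rho(K,\tau)=\tau w(K)-\max_\gamma J(\gamma). \tag{4}$$

Rotating $K$ does not change $\rho$. A plan is *greedy* if, for almost every $s$, its $u$ almost surely maximizes $u^\top C_s^{1/2}g$ over $K$.

**Proposition 1.** *Fix a closed ball $\mathbb D\subset\mathbb R^d$, and consider measures on $\mathbb D$ of mass at most $\tau$.*

1. *Equation (3) has a unique solution $Q(\mu)\succeq0$. It satisfies $0\prec Q(\mu)\preceq I$ and is weakly continuous in $\mu$.*
2. *For every $\epsilon>0$ there is $\delta>0$, independent of $\mu$, such that any $0\preceq Q\preceq I$ satisfying (3) up to error $\delta$ is within $\epsilon$ of $Q(\mu)$.*
3. *View plans on $\mathbb D$ as measures $ds\,\gamma_s(dg,du)$. Then $J$ is uniformly continuous in the bounded Lipschitz metric, and the maximum in (4) is attained for every compact $K\subset\mathbb D$.*

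## 3 Arms-First algorithm and theoretical results

### 3.1 Description of the learning algorithm

The algorithm spends $o(p)$ rounds estimating $\Sigma=\Theta\Theta^\top=BB^\top$. It then follows an optimal plan for the estimated loading set.

**Arm-side learning.** By Kiefer & Wolfowitz (1960), after a linear change of arm coordinates there is a distribution on $\mathcal A$ with $\mathbb E\,aa^\top=I/d_a$, while $\|a\|\le1$ on $\mathcal A$. This change leaves $K$ and $V$ intact. The unit ball needs no change.

Let $n=\lceil p/\log^2p\rceil$. A *query* at a unit vector $v$ takes $2n$ rounds and returns $Yy$, an unbiased estimate of $\Sigma v$, as follows.

- Draw $n$ arms from the distribution above and form $Y=\frac{d_a}{n}\sum_ir_{i,1}a_ix_{i,1}^\top$.
- On the unit ball, play $v$ for $n$ more rounds and form $y=\frac1n\sum_ir_{i,1}x_{i,1}$. On other sets, form an independent copy $Y'$ of $Y$ and let $y=Y'^\top v$.

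**Policy learning.** The second phase estimates $V$ by ridge regression. It standardizes the estimated factors of the current batch and passes them to the plan.

> **Algorithm 1: Arms-First.** Input: $\mathcal A,\ d,\ \sigma,\ \tau$.
>
> *Phase 1.* Let $m=\lceil\log p\rceil$. Let $X_0$ be an orthonormal basis for the range of a $d_a\times d$ standard Gaussian matrix.
>
> 1. For $i=0,\dots,m$, query the columns of $X_i$. Let $X_{i+1}$ have $d$ orthonormal columns whose span contains the answers.
> 2. Query the columns of $X=X_{m+1}$ and multiply the answers by $X^\top$. Symmetrize the result, call its positive part $\widehat N$, and set $\widehat B=X\widehat N^{1/2}$.
>
> *Phase 2.* Choose an optimal plan $\widehat\gamma$ on $\widehat K=\widehat B^\top\mathcal A$. Restart the round counter, and in each remaining round $t$:
>
> 1. Compute $M_{t-1}=\arg\min_{M\in\mathbb R^{p\times d}}\sum_{i<t}\sum_j(u_i^\top M^\top x_{i,j}-r_{i,j})^2+p\sigma^2\|M\|_F^2$.
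> 2. Write $M_{t-1}=O_{t-1}(M_{t-1}^\top M_{t-1})^{1/2}$ with $O_{t-1}^\top O_{t-1}=I_d$, choosing $O_{t-1}$ uniformly if it is not unique. Set $g_t=O_{t-1}^\top b_t/\sqrt L$.
> 3. Draw $s$ uniformly from $[(t-1)L/p,\,tL/p)$ and $u_t$ from $\widehat\gamma_s(\cdot\mid g_t)$. Play an $a_t\in\mathcal A$ with $\widehat B^\top a_t=u_t$.

### 3.2 Theoretical results

**Theorem 1** (Exact regret).

*(a) For every $\mathcal A$, every $B$ and every policy $\pi$, even one that knows $B$,*

$$\mathbb E_V\,R_T^\pi(BV^\top)\ \ge\ \frac{d_x}{\sqrt L}\big(\rho(K,\tau)-o(1)\big),$$

*where $V$ is uniform among $p\times d$ matrices with orthonormal columns.*

*(b) Suppose $d_a\le d_x^\alpha$, where either $\alpha<1/3$, or $\mathcal A$ is the unit ball and $\alpha<1/2$. Then for every $\Theta=BV^\top$, Algorithm 1 satisfies*

$$R_T(\Theta)\ \le\ \frac{d_x}{\sqrt L}\big(\rho(K,\tau)+o(1)\big).$$

*In (a) and (b), the $o(1)$ terms are uniform over action sets, instances and policies.*

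*(c) Let $\mathcal A$ be the unit ball, fix $S_1,\dots,S_d\in(0,1]$, and suppose $d_a^2/d_x\to\infty$. For every policy there is a $\Theta$ with these singular values on which the expected total reward is at most $o(d_x)$.*

**Remark 1** (Instance optimality). Some averaging is necessary in (a), since a policy could guess $V$. A policy that is invariant under rotations of the covariates has the same regret for all $V$. For such policies, (a) holds at every $\Theta$.

**Remark 2** (Dimensions and batch size). The constant $\rho(K,\tau)$ does not involve $d_a$, and the batch size only rescales it. A learner who knows $B$ earns order $d_x$ in the setting of (c). Hence (b) and (c) locate the exponent at which the arm side starts to cost regret on the ball.

We next describe optimal plans. Let $E_s$ be the linear span of the support of $\mu_s$, that is, the factors tried so far. It is also the range of $C_s$. Since $E_s$ only grows, it is constant on each of at most $d+1$ open intervals that cover $[0,\tau]$ up to their endpoints. We call these intervals *stages*.

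**Theorem 2** (Optimal exploration). *For every optimal plan there are matrices $\Lambda_s\succeq0$, given by (10) below, such that the bonus*

$$\beta_s(u)=\int_s^\tau\frac{u^\top\Lambda_{s'}u}{\sigma^2+u^\top Q_{s'}u}\,ds',\qquad u\in K\cap E_s,$$

*is finite and has the following properties.*

*(a) For almost every $s$, the plan almost surely plays the unique maximizer of $u^\top C_s^{1/2}g+\beta_s(u)$ over $K\cap E_s$.*

*(b) The expected optimistic value $\mathbb E\max_{u\in K\cap E_s}\{u^\top C_s^{1/2}g+\beta_s(u)\}$ is constant on each stage.*

**Remark 3** (Size of the bonus). An optimal plan never perturbs its action at random. Its bonus is nonincreasing in time and vanishes at the horizon. By (b), within a stage the bonus is withdrawn exactly as fast as better predictions replace it.

For the long-horizon formulas, let $u^*(g)$ be the almost surely unique maximizer of $u^\top g$ over $K$, and let $\nu^*$ be its law. Define

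$$\Omega=\mathbb E\,u^*(g)u^*(g)^\top,\qquad\Gamma=\mathbb E\,u^*(g)g^\top,\qquad Q_s^*=Q(s\nu^*).$$

The *Thompson plan* plays $u^*\big((I-Q_s^*)^{1/2}g+(Q_s^*)^{1/2}g'\big)$, where $g'$ is an independent copy of $g$. It is the counterpart of posterior sampling in the control problem.

**Theorem 3** (Closed forms). *Suppose $K$ spans $\mathbb R^d$ and has more than one point. Then $\Omega\succ0$, $\Gamma\succeq0$ and $\Gamma\neq0$.*

*(a) For all $\tau$, we have $\rho(K,\tau)\le\int_0^\tau\mathrm{tr}\big[\Gamma(I-(I-Q_s^*)^{1/2})\big]ds$. Moreover,*

$$\lim_{\tau\to\infty}\frac{\rho(K,\tau)}{\log\tau}=\frac{\sigma^2}{2}\,\mathrm{tr}(\Gamma\Omega^{-1}).$$

*(b) As $\tau\to\infty$, uniformly over optimal plans, $s\in[\log^2\tau,\tau]$ and $u\in K$, we eventually have $E_s=\mathbb R^d$, and*

$$\beta_s(u)=\frac{\sigma^2}{2}\Big(\frac1s-\frac1\tau\Big)\big(u^\top\Omega^{-1}\Gamma\Omega^{-1}u+o(1)\big).$$

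*(c) The Thompson plan has regret $\tau w(K)-J=\int_0^\tau\mathrm{tr}(\Gamma Q_s^*)\,ds$. This strictly exceeds $\rho(K,\tau)$ for every $\tau$, and the ratio tends to $2$ as $\tau\to\infty$.*

**Proof sketch.** Theorem 1 has three steps.

(1) Under a Gaussian prior on $V$, one round changes the block traces of the design resolvent in the same way as a small shift of a $d\times d$ ridge penalty. Following these shifts backward in time gives (3), whatever the policy.

(2) Every policy induces a plan, and its reward tracks the value of that plan outside an event of probability $e^{-cp}$.

(3) Such a bound survives any change of model with relative entropy $o(p)$. This lets us remove the Gaussian prior and replace $B$ by $\widehat B$.

## 4 Three case studies

Let $q(t)\in(0,1]$ solve $1/q=1+t/(\sigma^2+q)$. This is the scalar case of (3), and $q$ is strictly decreasing.

**The unit ball.** Cai et al. (2022) analyze this action set, and their experiments compare play with and without exploration. In the control problem, the spectrum decides whether exploration helps.

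**Corollary 1.** *Consider Example 1 with all $S_i>0$.*

*(a) If $S=I$, the greedy plan $u=g/\|g\|$ is optimal for every $\tau$, and*

$$\rho(K,\tau)=\mathbb E\|g\|\int_0^\tau\Big(1-\sqrt{1-q(s/d)}\Big)ds.$$

*(b) If the $S_i$ are not all equal, then no greedy plan is optimal once $\tau$ is large. The limiting bonus in Theorem 3(b) strictly favors the weaker factors.*

Any other common singular value reduces to (a) by rescaling $\sigma$. The curve in (a) has the form found by Singhvi et al. (2026), with time slowed by the rank.

**One promotion.** In fixed dimension, covariates can make greedy play asymptotically optimal or rate optimal (Woodroofe, 1979; Bastani et al., 2021). During burn-in it is strictly suboptimal. Let $\Phi$ be the standard normal distribution function, and let $\Psi(c)=\mathbb E(g+c)_+$ for scalar $g$.

**Corollary 2.** *In Example 2, every optimal plan runs the promotion exactly when $g>-c_s$, where*

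$$\sqrt{1-Q_s}\,\Psi(c_s)=\sqrt{1-Q_\tau}\,\Psi(0),\qquad Q_s=q\Big(\int_0^s\Phi(c_{s'})\,ds'\Big).$$

*The threshold $c_s$ decreases strictly from $+\infty$ to $0$. For every $\tau$, no plan that mixes greedy play with context-blind exploration is optimal.*

**Unrelated products.** With many interchangeable products, treating them equally wastes almost all the attainable reward. This is an instance of the nonconcave value of information (Radner & Stiglitz, 1984).

**Corollary 3.** *In Example 3, fix $\tau$ and let $d\to\infty$. Every plan with $\nu_s$ uniform for all $s$, including the Thompson plan, earns at most a fraction $O(\sqrt{\log d/d})$ of the optimal reward.*

## 5 Conclusion

When the covariates far outnumber the arm coordinates, the learner pays only for the covariate side of the representation matrix. The price is $d_x\,\rho(K,\tau)/\sqrt L$, and the control problem that defines $\rho$ also says how to explore.

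Our results assume isotropic Gaussian covariates, a known noise level and bounded rank. We give no rate for the $o(1)$ terms, and we do not claim that (4) can be solved efficiently for large $d$. Limits in $\tau$ or $d$ are taken after $d_x\to\infty$. For general action sets, the range between $d_a=d_x^{1/3}$ and $d_a=d_x^{1/2}$ remains open. Applications with $d_a>d_x$, such as the sales data of Cai et al. (2022), lie outside Theorem 1(b).

## Appendix A Proof of Theorem 1

Constants in this appendix may depend on $d,L,\sigma,\tau,\alpha$. Let $\mathbb D$ be the ball of radius $2$ in $\mathbb R^d$.

We use an auxiliary *Gaussian model*. In it, $\widetilde V\in\mathbb R^{p\times d}$ has independent $N(0,1/p)$ entries, the learner chooses $u_t\in\mathbb D$ after seeing the batch, and $r_{t,j}=u_t^\top\widetilde V^\top x_{t,j}+\varepsilon_{t,j}$. For any policy, define $M_t,O_t,g_t$ as in Phase 2. Let $\mathcal F_t$ be the history through round $t$, including $O_t$ and all randomization used so far.

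For a $dp\times dp$ matrix, let $\mathrm{Tr}$ denote the $d\times d$ matrix of traces of its $p\times p$ blocks. For $d\times d$ matrices $Z\succeq I$, put

$$A_t=\frac1{p\sigma^2}\sum_{i\le t}\sum_ju_iu_i^\top\otimes x_{i,j}x_{i,j}^\top,\qquad G_t(Z)=\frac1p\mathrm{Tr}\,(Z\otimes I_p+A_t)^{-1}.$$

Then $0\preceq G_t(Z)\preceq I$, and $G_t$ is $1$-Lipschitz. The policy cancels from Bayes' formula, so the posterior of $\mathrm{vec}\,\widetilde V$ is Gaussian with mean $\mathrm{vec}\,M_t$ and covariance $p^{-1}(I+A_t)^{-1}$. Consequently,

$$\mathbb E[\widetilde V^\top\widetilde V\mid\mathcal F_t]=M_t^\top M_t+G_t(I). \tag{5}$$

Given $\mathcal F_{t-1}$, the vector $g_t$ is standard normal. Let $\gamma^{(t)}$ be the conditional law of $(g_t,u_t)$. The *induced plan* $\bar\gamma$ equals $\gamma^{(t)}$ on $[(t-1)L/p,tL/p)$ and equals $\gamma^{(T)}$ on $[TL/p,\tau]$. It may be random, but each realization is a plan.

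Write $\xi\simeq\xi'$ if for every $\epsilon>0$ there is $c>0$ with $\mathbb P(\|\xi-\xi'\|>\epsilon)\le e^{-cp}$ for all large $p$, uniformly over policies and $t\le T$. Since $T=O(p)$, such statements hold for all $t$ simultaneously. Let $\mathcal Y=\frac{\sqrt L}{p}\sum_{t\le T}\sum_jr_{t,j}$ be the normalized total reward. The following lemmas are proved in A.1–A.3.

**Lemma 1.** *In the Gaussian model, let $\widehat\mu_t=\frac Lp\sum_{i\le t}\delta_{u_i}$. Then $G_t(I)\simeq\big(I+N_{G_t(I)}(\widehat\mu_t)\big)^{-1}$.*

**Lemma 2.** *In the Gaussian model, $\mathcal Y\simeq J(\bar\gamma)$.*

**Lemma 3.** *Under the assumptions of Theorem 1(b), Phase 1 takes $O(p/\log p)$ rounds. Uniformly over instances, with probability $1-o(1)$ there is an orthogonal $O$ with $\sup_{a\in\mathcal A}\|(\widehat B-BO)^\top a\|=o(1)$.*

We also use a standard consequence of the data processing inequality. For any event $\mathcal E$,

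$$\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2. \tag{6}$$

Write $\widetilde V=V\Xi$ with $\Xi=(\widetilde V^\top\widetilde V)^{1/2}$. Then $V$ is uniform, and

$$\mathbb E\|\Xi-I\|_F^2\le\mathbb E\|\Xi^2-I\|_F^2=d(d+1)/p.$$

In model (1), $|r_{t,j}|\le\|V^\top x_{t,j}\|+|\varepsilon_{t,j}|$, so $\mathbb E\mathcal Y^2=O(1)$. Bounds on $\mathcal Y$ that hold with probability $1-o(1)$ therefore hold for its mean, up to $o(1)$. Finally,

$$\frac{\sqrt L}{p}R_T=\tau w(K)-\mathbb E\mathcal Y+o(1).$$

Write $J^*(K)$ for the maximum in (4).

**Part (a).** Let $\mathbb P$ and $\mathbb P'$ be the laws of the history when $\pi$ faces $BV^\top$ and $B\widetilde V^\top$, respectively. The second is the Gaussian model with $u_t=B^\top a_t\in K$. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac1{2\sigma^2}\sum_{t,j}\mathbb E\|(\Xi-I)V^\top x_{t,j}\|^2=O(1).$$

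Since $J(\bar\gamma)\le J^*(K)$, Lemma 2 gives $\mathbb P'(\mathcal Y>J^*(K)+\epsilon)\le e^{-cp}$. By (6), this event has probability $o(1)$ under $\mathbb P$. Hence $\mathbb E\mathcal Y\le J^*(K)+o(1)$.

**Part (b).** Phase 1 and the failure event of Lemma 3 contribute $o(p)$ to the regret. Condition on a successful Phase 1. After replacing $(B,V)$ by $(BO,VO)$, we have $\|(\widehat B-B)^\top a\|\le\epsilon_p=o(1)$ on $\mathcal A$. Thus $\widehat K\subset\mathbb D$. Moving the loadings of an optimal plan on $K$ to nearest points of $\widehat K$ gives $J^*(\widehat K)\ge J^*(K)-o(1)$, by Proposition 1(3).

We may let Phase 2 run for $T$ rounds, which changes the expected reward by $o(p)$. Rotating $V$ and all covariates together rotates $M_t$ and $O_t$, and leaves the law of the actions and rewards unchanged. So that law does not depend on $V$, and we may take $V$ uniform. Call the resulting law of the history $\mathbb P$.

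Let $\mathbb P'$ be the law when Phase 2 faces $\widehat B\widetilde V^\top$. This is the Gaussian model. The mean rewards in the two models differ by at most $(\epsilon_p+2\|\Xi-I\|)\|V^\top x_{t,j}\|$, so $\mathrm{KL}(\mathbb P\|\mathbb P')=o(p)$.

The induced plan is $\widehat\gamma$ averaged over intervals of length $L/p$, apart from one final interval shorter than $L/p$. Proposition 1(3) gives $J(\bar\gamma)=J^*(\widehat K)+o(1)$. Lemma 2 and (6) now give $\mathbb E\mathcal Y\ge J^*(K)-o(1)$.

**Part (c).** We use Assouad's hypercube argument. Fix $V$ and let $m=\lfloor d_a/d\rfloor$. Split $md$ arm coordinates into $d$ equal groups, and let $k(i)$ be the group of coordinate $i$. For independent uniform signs $\xi_i$, set $B_{i,k(i)}=\xi_iS_{k(i)}/\sqrt m$, with all other entries zero. Then $B^\top B=S^2$.

Let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the whole history and the other signs. By Pinsker's inequality, $\mathbb E\bar\xi_i^2$ is at most twice the corresponding conditional mutual information. By convexity, this is at most the average divergence between the laws of the history before and after flipping $\xi_i$. Since $\|a_t\|\le1$,

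$$\mathbb E\|\bar\xi\|^2\le\frac{2}{\sigma^2m}\,\mathbb E\sum_{t,j}\sum_ia_{t,i}^2\|V^\top x_{t,j}\|^2\le\frac{2TLd}{\sigma^2m}.$$

In the expected reward of round $t$ we may replace each $\xi_i$ by $\bar\xi_i$. That reward is therefore at most

$$m^{-1/2}\,\mathbb E\big[\|\bar\xi\|\,\|V^\top b_t\|\big]=O(\sqrt T/m)=o(1).$$

Summing over $t$ and choosing the worst signs proves the claim. ∎

### A.1 Proof of Lemma 1

Fix $\delta\in(0,1)$, take $p\ge1/\delta$, and let $\mathcal Z=\{Z:I\preceq Z\preceq(1+4\tau/\sigma^2)I\}$. For $Z\in\mathcal Z$, write $R=(Z\otimes I_p+A_{t-1})^{-1}$. Let $D$ be a $p\times p$ block of $R$ or a product of two such blocks. Then $D$ is $\mathcal F_{t-1}$-measurable, has norm at most $1$, and is $2$-Lipschitz in $Z$.

For fixed $t,j,k,Z,D$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) shows that

$$\big|p^{-1}x_{t,j}^\top Dx_{t,k}-\mathbf 1\{j=k\}\,p^{-1}\mathrm{tr}D\big|\le\delta \tag{7}$$

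fails with probability at most $2e^{-c\delta^2p}$. Apply this with $\delta/2$ on a finite net of $\mathcal Z$, and intersect with the event that all $\|x_{t,j}\|^2\le2p$. Outside an exponentially unlikely event, (7) then holds for all $t,j,k,Z,D$ at once. The inequalities for round $t$ do not involve $u_t$, so they hold however $u_t$ depends on the batch. The rest of the proof is deterministic.

Let $F$ have columns $f_j=u_t\otimes x_{t,j}/\sqrt p$. By the Woodbury identity,

$$G_t(Z)=G_{t-1}(Z)-p^{-1}\mathrm{Tr}\big[RF(\sigma^2I_L+F^\top RF)^{-1}F^\top R\big].$$

Expanding in blocks and using (7) gives

$$F^\top RF=\big(u_t^\top G_{t-1}(Z)u_t\big)I_L+O(\delta),$$

$$\mathrm{Tr}[Rf_jf_k^\top R]=\mathbf 1\{j=k\}\,p^{-1}\mathrm{Tr}\big[R(u_tu_t^\top\otimes I_p)R\big]+O(\delta).$$

Put $\Delta=\frac LpN_{G_{t-1}(Z)}(u_t)$, which has norm at most $4L/(p\sigma^2)$. Then

$$\begin{aligned}G_t(Z)&=G_{t-1}(Z)-p^{-1}\mathrm{Tr}[R(\Delta\otimes I_p)R]+O(\delta/p)\\&=G_{t-1}(Z+\Delta)+O(\delta/p).\end{aligned} \tag{8}$$

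The second equality is the resolvent expansion, whose remainder is $O(p^{-2})$.

Fix $t'\le T$. Define $Z_{t'}=I$ and, going backward,

$$Z_{t-1}=Z_t+\tfrac LpN_{G_{t-1}(Z_t)}(u_t).$$

These matrices stay in $\mathcal Z$. They depend on future rounds, which is harmless because (8) holds for all $Z\in\mathcal Z$.

Summing (8) gives $G_t(Z_t)=G_{t'}(I)+O(\delta)$ for $0\le t\le t'$. The Lipschitz property then gives $G_{t-1}(Z_t)=G_{t'}(I)+O(\delta)$. Hence

$$Z_0=I+N_{G_{t'}(I)}(\widehat\mu_{t'})+O(\delta).$$

Since $G_0(Z_0)=Z_0^{-1}$ and $\delta$ is arbitrary, the lemma follows. ∎

### A.2 Proof of Lemma 2

Let $\mu_s,Q_s,C_s$ belong to the induced plan. For fixed $Q$, the process $N_Q(\widehat\mu_t)-N_Q(\mu_{tL/p})$ is a martingale with increments $O(1/p)$. It is also $O(1)$-Lipschitz in $Q$. Azuma's inequality and a finite net give

$$\sup_{0\preceq Q\preceq I}\|N_Q(\widehat\mu_t)-N_Q(\mu_{tL/p})\|\simeq0.$$

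Lemma 1 and Proposition 1(2) then give $G_t(I)\simeq Q_{tL/p}$.

Let $\zeta=\|\widetilde V^\top\widetilde V-I\|$. Hanson–Wright and Cauchy–Schwarz give $\mathbb E(\zeta-\epsilon)_+\le e^{-cp}$. Markov's inequality, applied to $\mathbb E[(\zeta-\epsilon)_+\mid\mathcal F_t]$, shows that the left side of (5) is $\simeq I$. Therefore

$$M_t^\top M_t\simeq C_{tL/p}. \tag{9}$$

In particular, $\|M_t\|\le2$ for all $t$, outside an exponentially unlikely event.

The total reward in round $t$ is

$$y_t=\sqrt L\,u_t^\top(M_{t-1}^\top M_{t-1})^{1/2}g_t+u_t^\top(\widetilde V-M_{t-1})^\top b_t+\sum_j\varepsilon_{t,j}.$$

Given $\mathcal F_{t-1}$, the batch and $u_t$, the middle term is centered Gaussian with variance at most $4\|b_t\|^2/p$. It follows that

$$\mathbb E[y_t\mid\mathcal F_{t-1}]=\sqrt L\,\mathbb E_{\gamma^{(t)}}\big[u^\top(M_{t-1}^\top M_{t-1})^{1/2}g\big].$$

It also follows that, on $\{\|M_{t-1}\|\le2\}$, the variable $y_t$ has conditional subexponential norm $O(1)$. Apply Bernstein's martingale inequality to the centered $y_t$, each multiplied by the indicator of this event. This gives

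$$\mathcal Y\simeq\frac Lp\sum_{t\le T}\mathbb E_{\gamma^{(t)}}\big[u^\top(M_{t-1}^\top M_{t-1})^{1/2}g\big].$$

The square root and $Q(\cdot)$ are uniformly continuous on the compact sets involved. By (9), the right side is $\simeq J(\bar\gamma)$. ∎

### A.3 Proof of Lemma 3

Phase 1 takes $2nd(m+2)=O(p/\log p)$ rounds.

**Accuracy of a query.** Set $\kappa=1$ for the unit ball and $\kappa=d_a$ otherwise. Then $\|\Theta\|^2\le\kappa$. For general sets this follows from $\|\Theta\|_F^2=d_a\mathbb E\|\Theta^\top a\|^2\le d_a$.

We have $\mathbb EY=\Theta$. For any matrix $D$, Gaussian fourth moments give

$$\mathbb E[r^2(a^\top Dx)^2\mid a]\le(3+\sigma^2)\|D^\top a\|^2.$$

Hence $\mathrm{Var}(\mathrm{tr}\,D^\top Y)\le(3+\sigma^2)d_a\|D\|_F^2/n$. Likewise, $\mathbb Ey=\Theta^\top v$ and $\mathrm{Cov}(y)\preceq(3+\sigma^2)\kappa I/n$. Conditioning on $y$, we find for every unit vector $e$ that

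$$\mathrm{Var}(e^\top Yy)=O\Big(\frac{d_a}n\Big(\kappa+\frac{\kappa p}n\Big)+\frac{\kappa^2}n\Big)=O\Big(\frac{\kappa d_a\log^4p}{p}\Big).$$

By the assumption on $\alpha$, this is at most $\eta^4/d_a$ for large $p$, where $\eta=p^{-c}$ and $c>0$ is a constant.

Write the answers to the queries at $X_i$ as $\Sigma X_i+\Delta_i$. Let $U$ be any fixed matrix with at most $d$ orthonormal columns. By Markov's inequality, with probability $1-O(1/\log p)$, all $i\le m+1$ satisfy

$$\|\Delta_i\|\le\eta^2\log p,\qquad\|U^\top\Delta_i\|\le\eta^2\log p/\sqrt{d_a}.$$

**The subspace.** We show that $\|\Pi\Sigma\|=o(1)$, where $\Pi=I-XX^\top$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the top eigenvalues of $\Sigma$, and set $\lambda_{d+1}=0$. Let $k\le d$ be the largest index with $\lambda_k\ge8^{-k}\eta$. If there is none, then $\|\Sigma\|\le\eta$ and the claim holds. Otherwise $\lambda_{k+1}\le\min(\eta,\lambda_k/8)$.

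Let $U$ hold the top $k$ eigenvectors, and let $D=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Define

$$\theta_i=\min\{\|W-U\|:\ \mathrm{range}\,W\subset\mathrm{range}\,X_i,\ U^\top W=I_k\}.$$

Let $W_0$ be the first $k$ columns of the initial Gaussian matrix. The choice $W=W_0(U^\top W_0)^{-1}$ shows that $\theta_0\le\sqrt{d_a}\log p$ with probability $1-o(1)$.

Suppose $\theta_i\le\sqrt{d_a}\log p$, with minimizer $W$. The matrix

$$W'=(\Sigma X_i+\Delta_i)X_i^\top WD^{-1}=U+\Sigma(W-U)D^{-1}+\Delta_iX_i^\top WD^{-1}$$

has its range inside that of $X_{i+1}$. Its middle term is orthogonal to $U$ and has norm at most $\theta_i/8$. Its last term has norm at most $8^d\eta(1+\theta_i)\log p$. The component of that term along $U$ has norm at most $2\cdot8^d\eta\log^2p\le1/2$.

Using $W'(U^\top W')^{-1}$ as a candidate, we obtain for large $p$

$$\theta_{i+1}\le2\big(\theta_i/8+8^d\eta(1+\theta_i)\log p\big)\le\theta_i/3+1/12.$$

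The induction therefore continues, and $\theta_m\le1$.

For the minimizer $W$ at step $m$, the projection $\Pi$ annihilates

$$(\Sigma X_m+\Delta_m)X_m^\top W=UD+\Sigma(W-U)+\Delta_mX_m^\top W.$$

Thus $\|\Pi UD\|\le\eta+2\eta^2\log p$, and $\|\Pi\Sigma\|\le\|\Pi UD\|+\eta=o(1)$.

**The loadings.** Let $\widehat\Sigma=\widehat B\widehat B^\top$. Then $\|\widehat\Sigma-\Sigma\|\le2\|\Pi\Sigma\|+2\|\Delta_{m+1}\|=o(1)$. The matrices $B^\top\widehat B$ and $\Sigma^{1/2}\widehat\Sigma^{1/2}$ have the same nonzero singular values. Therefore

$$\begin{aligned}\min_O\|\widehat B-BO\|_F^2&=\mathrm{tr}\,\widehat\Sigma+\mathrm{tr}\,\Sigma-2\|\Sigma^{1/2}\widehat\Sigma^{1/2}\|_*\\&\le\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\|\widehat\Sigma-\Sigma\|_*,\end{aligned}$$

where the last step is the inequality of Powers & Størmer (1970). The right side is at most $2d\|\widehat\Sigma-\Sigma\|=o(1)$. Since $\|a\|\le1$ on $\mathcal A$, the lemma follows. ∎

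## Appendix B Proof of Proposition 1

The map $\mathcal D(Q)=(I+N_Q(\mu))^{-1}$ preserves the semidefinite order, and $0\prec\mathcal D(0)\preceq\mathcal D(Q)\preceq I$. Its iterates starting from $I$ decrease to a solution of (3).

Let $Q$ and $Q'$ be two solutions, and let $c$ be the least number with $Q\preceq cQ'$. If $c>1$, then $N_{cQ'}\succeq N_{Q'}/c$. This gives $Q\preceq\mathcal D(cQ')\prec cQ'$, contradicting minimality. So $Q\preceq Q'$, and by symmetry $Q=Q'$.

The pairs $(\mu,Q)$ with $0\preceq Q\preceq I$ form a compact metrizable space, on which $Q-\mathcal D(Q)$ is continuous. Along a convergent sequence of pairs whose errors tend to zero, the limit solves (3). Uniqueness now gives the continuity in part 1, and then part 2.

Plans on a compact set have a fixed $(s,g)$-marginal, so they form a weakly compact set. Suppose $\gamma^n\to\gamma$. The time marginal has no atoms, so $\mu_s^n\to\mu_s$ for every $s$, and hence $C_s^n\to C_s$. By dominated convergence, replacing $C_s^n$ by $C_s$ in $J(\gamma^n)$ changes it by $o(1)$. The function $u^\top C_s^{1/2}g$ is continuous in $(s,g,u)$ and uniformly integrable, so $J(\gamma^n)\to J(\gamma)$. Compactness gives part 3. ∎

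## Appendix C Proof of Theorem 2

We derive the Pontryagin conditions directly, taking care where $C_s$ is singular.

**Linearizing (3).** Let $Q=Q(\mu)$ and $C=I-Q$, where $\mu$ is carried by $K$ and has mass at most $\tau$. Then $Q\succeq q_0I$ with $q_0=(1+\tau/\sigma^2)^{-1}$. On symmetric matrices define

$$\mathcal T(X)=Q\Big(\int N_Q(u)XN_Q(u)\,\mu(du)\Big)Q,\qquad\mathcal S(X)=\sum_{i\ge0}\mathcal T^i(QXQ).$$

The map $\mathcal T$ preserves order. Since $N_Q(u)QN_Q(u)\preceq N_Q(u)$,

$$\mathcal T(Q)\preceq QN_Q(\mu)Q=Q-Q^2\preceq(1-q_0)Q.$$

So the series for $\mathcal S$ converges uniformly in $\mu$, and $\mathcal S$ preserves order. The same bounds give

$$\mathcal S(N_Q(\mu))\preceq(Q-Q^2)+\mathcal T(Q/q_0)\preceq(1+1/q_0)\,C.$$

Move $\mu$ in the direction of a signed measure $\zeta$. Differentiating (3) gives $\dot C=QN_Q(\zeta)Q+\mathcal T(\dot C)$. The implicit function theorem applies because $\mathrm{id}-\mathcal T$ is invertible. Thus $\dot C=\mathcal S(N_Q(\zeta))$.

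Now let $\gamma$ be optimal, and let $\mathcal T_s,\mathcal S_s$ correspond to $\mu_s$. Let $H_s$ be the gradient at $C_s$ of $C\mapsto\mathbb E_{\gamma_s}[u^\top C^{1/2}g]$, taken among positive definite operators on $E_s$ and extended by zero. With $\mathcal S_s^*$ denoting the adjoint, define

$$\Lambda_s=\mathcal S_s^*(H_s). \tag{10}$$

**A bound for differentiation.** Fix $s_0$ inside a stage. There is a constant $c$ such that $N_Q(u)\preceq cN_Q(\mu)$ for all $u\in K\cap E_{s_0}$ and all $\mu\ge\mu_{s_0}$. Hence

$$0\preceq\mathcal S(N_Q(u))\preceq c'C$$

for a constant $c'$. The square root is operator monotone, so its derivative at $C$ in this direction lies between $0$ and $\frac{c'}2C^{1/2}$. In particular, $\mathrm{tr}(\Lambda_sN_{Q_s}(u))$ is bounded over $s\ge s_0$ and $u\in K\cap E_{s_0}$. So the bonus is finite and continuous in $u$.

**Part (a).** For almost every $s$, the law $\nu_s$ is carried by $K\cap E_s$. Let $[s_0,s_1]$ lie inside a stage. Let $\gamma'$ agree with $\gamma$ outside this interval and use loadings in $K\cap E_{s_0}$ inside it.

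For $0\le\epsilon\le1/2$, the plan $\gamma^\epsilon=(1-\epsilon)\gamma+\epsilon\gamma'$ has the same spaces $E_s$ as $\gamma$. The preceding bound allows differentiation under the integral. By Fubini's theorem,

$$0\ge\frac{d}{d\epsilon}J(\gamma^\epsilon)\Big|_{\epsilon=0}=\int_{s_0}^{s_1}(\mathbb E_{\gamma_s'}-\mathbb E_{\gamma_s})\big[u^\top C_s^{1/2}g+\beta_s(u)\big]ds.$$

Choose $\gamma'$ to play a measurable maximizer of the bracket. It follows that $\gamma_s$ plays a maximizer for almost every $s$.

The function

$$\psi_s(z)=\max_{u\in K\cap E_s}\{u^\top z+\beta_s(u)\}$$

is convex on $E_s$. Wherever it is differentiable, the maximizer is unique and equals $\nabla\psi_s(z)$. Since $C_s^{1/2}g$ has a density on $E_s$, the maximizer is almost surely unique.

It remains to prove $\Lambda_s\succeq0$. On positive definite operators on $E_s$, the function $C\mapsto\mathbb E\,\psi_s(C^{1/2}g)$ is smooth, and it is nondecreasing by Jensen's inequality. It dominates $C\mapsto\mathbb E_{\gamma_s}[u^\top C^{1/2}g+\beta_s(u)]$, with equality at $C_s$. Its gradient there is therefore $H_s$. Hence $H_s\succeq0$ and $\Lambda_s\succeq0$ for almost every $s$. We set $\Lambda_s=0$ on the exceptional null set.

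**Part (b).** Work inside one stage. There $\mathcal H(s)=\mathbb E\,\psi_s(C_s^{1/2}g)$ is locally Lipschitz. The linearization gives $\dot C_s=\mathcal S_s(N_{Q_s}(\nu_s))$ almost everywhere.

For almost every $s_0$, the function

$$s\mapsto\mathbb E_{\gamma_{s_0}}[u^\top C_s^{1/2}g+\beta_s(u)]$$

touches $\mathcal H$ from below at $s_0$. Take $s_0$ also to be a Lebesgue point of $\Lambda$ at which $\mathcal H$ is differentiable and the formula for $\dot C$ holds. The two derivatives then agree, so at $s=s_0$,

$$\dot{\mathcal H}=\mathrm{tr}\big[H_s\,\mathcal S_s(N_{Q_s}(\nu_s))\big]-\mathrm{tr}\big[\Lambda_sN_{Q_s}(\nu_s)\big]=0$$

by (10). Thus $\mathcal H$ is constant on the stage. ∎

## Appendix D Proof of Theorem 3

Almost everywhere, $u^*=\nabla h_K$. If $v^\top\Omega v=0$, then $h_K$ is constant along $v$. This gives $h_K(\pm v)=0$, so $K\perp v$ and $v=0$. Hence $\Omega\succ0$.

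By Gaussian integration by parts, $\Gamma$ is the Hessian at zero of the convex function $z\mapsto\mathbb E\,h_K(z+g)$. So $\Gamma\succeq0$, and $\mathrm{tr}\,\Gamma=w(K)>0$. The smooth function $f(C)=\mathbb E\,h_K(C^{1/2}g)$ has gradient $\Gamma/2$ at $I$.

We use the following implication:

$$s\to\infty\ \text{ and }\ \mu/s\to\nu^*\quad\Longrightarrow\quad sQ(\mu)\to\sigma^2\Omega^{-1}. \tag{11}$$

Indeed, $Q^{-1}\succeq(\sigma^2+1)^{-1}\int uu^\top d\mu$ forces $Q\to0$. Equation (3) then gives $Q^{-1}/s\to\Omega/\sigma^2$.

**Part (a).** The plan $u=u^*(g)$ has $\mu_s=s\nu^*$ and reward rate $\mathrm{tr}[\Gamma(I-Q_s^*)^{1/2}]$. This proves the inequality. Together with (11), it also proves the upper bound on the limit.

For the lower bound, take an optimal plan. Let $z=C_s^{1/2}g+Q_s^{1/2}g'$, with $g'$ standard normal and independent of $(g,u)$. Then $z$ is standard normal, and the regret rate satisfies

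$$\ell_s:=w(K)-\mathbb E_{\gamma_s}[u^\top C_s^{1/2}g]=\mathbb E[h_K(z)-u^\top z]\ \ge\ f(I)-f(C_s)\ \ge\ 0.$$

Let $\tau\to\infty$, with any choice of $s\in[\log^2\tau,\tau]$. Average the laws of $(z,u)$ over $[0,s]$. Under this average, the nonnegative variable $h_K(z)-u^\top z$ has mean at most $\rho(K,\tau)/s\to0$. Every weak limit therefore has $u=u^*(z)$, so $\mu_s/s\to\nu^*$.

By (11), $sQ_s\to\sigma^2\Omega^{-1}$, uniformly over this range of $s$ and over optimal plans. Hence

$$s\ell_s\ge\tfrac{\sigma^2}2\mathrm{tr}(\Gamma\Omega^{-1})-o(1).$$

Dividing by $s$ and integrating over $[\log^2\tau,\tau]$ gives the lower bound.

**Part (b).** On the same range, $C_s\to I$. So $E_s=\mathbb R^d$ and $H_s=O(1)$. Also $\|\mathcal T_s\|=O(s\|Q_s\|^2)=O(1/s)$, which gives

$$\Lambda_s=Q_s\big(H_s+O(1/s)\big)Q_s.$$

Thus $\beta_s=O(1/s)$, and $\psi_s\to h_K$ uniformly. For almost every $s$, the matrix $H_s$ is the gradient of $\mathbb E\,\psi_s(C^{1/2}g)$ at $C_s$. Differentiating the Gaussian density shows that $H_s\to\Gamma/2$. Therefore $s^2\Lambda_s\to\frac{\sigma^4}2\Omega^{-1}\Gamma\Omega^{-1}$, and integration gives the formula for $\beta_s$.

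**Part (c).** In the Thompson plan, the argument $z$ of $u^*$ is standard normal. Hence $\mu_s=s\nu^*$ and $Q_s=Q_s^*$. Since $\mathbb E[C_s^{1/2}g\mid z]=C_sz$, the reward rate is $\mathrm{tr}(\Gamma C_s)$, which gives the stated regret.

For $s>0$ we have $0\prec Q_s^*\prec I$, and so $I-(I-Q_s^*)^{1/2}\prec Q_s^*$. Part (a) now gives the strict inequality, and (11) gives the ratio. ∎

## Appendix E Proofs for the case studies

**Corollary 1(a).** Multiplying $Q_s^{-1}=I+N_{Q_s}(\mu_s)$ by $Q_s$ and taking traces gives

$$\int\frac{\sigma^2}{\sigma^2+u^\top Q_su}\,d\mu_s=s-d+\mathrm{tr}\,Q_s.$$

Let $\bar q=\mathrm{tr}\,Q_s/d$. Since $\|u\|\le1$,

$$\frac1{\bar q}\le\frac{\mathrm{tr}\,Q_s^{-1}}d\le1+\frac{s/d-1+\bar q}{\sigma^2}.$$

The two ends are equal at $\bar q=q(s/d)$. The left end decreases in $\bar q$ and the right end increases, so $\bar q\ge q(s/d)$.

The function $C\mapsto\mathbb E\sqrt{g^\top Cg}$ is concave and invariant under rotations. The reward rate of any plan is therefore at most

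$$\mathbb E\|C_s^{1/2}g\|\le\sqrt{1-q(s/d)}\ \mathbb E\|g\|.$$

The plan $u=g/\|g\|$ has $Q_s=q(s/d)I$ and attains this bound.

**Corollary 1(b).** Here $u^*(g)=S^2g/\|Sg\|$, and $\Gamma$ and $\Omega$ are diagonal. For $u=Sz$ with $\|z\|=1$,

$$u^\top\Omega^{-1}\Gamma\Omega^{-1}u=\sum_iz_i^2\,\frac{\mathbb E[g_i^2/\|Sg\|]}{\big(\mathbb E[S_i^2g_i^2/\|Sg\|^2]\big)^2}.$$

Suppose $S_i<S_j$. Exchanging $g_i$ and $g_j$ shows that the numerator is strictly larger for $i$ than for $j$, and that the denominator is strictly smaller. By Theorem 3(b), when $\tau$ is large and $s\in[\tau/3,\tau/2]$, the bonus of any optimal plan is not constant on the boundary of $K$.

If an optimal plan were greedy, then for almost every such $s$ we would have $\nabla\psi_s=\nabla h_K$ almost everywhere. So $\psi_s-h_K$ would be constant. But this difference equals $\beta_s(u^*(\cdot))$ almost everywhere. By continuity, $\beta_s$ would be constant on the boundary, a contradiction. ∎

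**Corollary 2.** Suppose a plan plays only $0$ on an initial interval. Deleting that interval and appending greedy play at the end strictly increases $J$. So an optimal plan has a single stage, with $E_s=\mathbb R$.

Theorem 2(a) gives the threshold $c_s=\beta_s(1)/\sqrt{1-Q_s}\ge0$. Theorem 2(b) and $\beta_\tau=0$ give the displayed identity. The promotion runs at rate $\Phi(c_s)\ge1/2$, so $Q_s$ decreases strictly from $1$. Since $\Psi$ is strictly increasing, $c_s$ decreases strictly from $+\infty$ to $0$.

A mixture of greedy play and context-blind exploration has $\mathbb P(u=1\mid g)$ constant on $\{g<0\}$. It is therefore not of this form. ∎

**Corollary 3.** If every $\nu_s$ is uniform, then $C_s=(1-q(s/d))I\preceq(s/d)I$. Hence $J\le\tau\sqrt{2\tau\log d/d}$.

The plan that uses only $e_1$ and $e_2$, choosing the larger of $g_1$ and $g_2$, earns

$$\mathbb E\max(g_1,g_2)\int_0^\tau\sqrt{1-q(s/2)}\,ds.$$

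This is positive and does not depend on $d$. ∎
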